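# A Short Proof of the Washburn–Schneider Optimality Theorem with Applications to Sensor Management

Claude

*Autonomous unpublished manuscript*

Washburn and Schneider proved that a strategy for a finite horizon Markov decision problem (MDP) with terminal reward is optimal if it is optimal at the last stage, its decisions are deferrable, and the transition probabilities commute. We derive their theorem from a single identity, in their setting of countably many states, finitely many decisions, and well-defined expected rewards. The identity shows that, under the last two conditions alone, the worst loss from one decision of the strategy is nondecreasing in time. The first condition says that this loss ends at zero. We illustrate the argument with a performance bound and a search example.

## 1. INTRODUCTION

A sensor that can observe one target at a time must be scheduled, and the information held on a target may change even while the target is ignored. Such problems are restless bandit problems [10]. Their dynamic programs grow exponentially with the number of targets, so it is useful to be able to certify a proposed rule without solving the program.

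Several methods do this for particular classes of problems. Index rules solve the classical discounted bandit problem [4], interchange arguments establish priority rules for queues [6], and many optimality results for myopic policies are reviewed in [7]. Washburn and Schneider [9, Theorem 1] gave a general criterion consisting of three conditions: terminal optimality, deferrability, and commutativity. Commutative transitions have also been studied in connection with long-run values of stochastic games [8].

The only earlier proof of the criterion that we know is the original one [9, Appendix A], which is already short. It is a proof by contradiction inside a backward induction. A better, optimal decision is selected and extended to an optimal two-step sequence. Two random states are constructed by applying the sequence in both orders, and their distributions are compared. Optimality is then transferred to the reversed sequence, and from there to its first decision.

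This paper replaces that argument with one identity (Appendix A). When transitions commute, the advantage of a decision $v$ over a decision $u$ equals the expected loss from using $u$ after $v$, minus the expected loss from using $v$ after $u$. Deferrability bounds the first term, and the second is nonnegative. The proof needs no contradiction, no auxiliary processes, and no optimal sequences, and the induction shrinks to a chain of inequalities between numbers. Since no decision is ever assumed optimal, it also applies when terminal optimality fails, a case on which the original argument is silent.

Two ideas are borrowed. The three conditions, and the use of commutativity to exchange two consecutive decisions, are from [9]. Cancelling the continuation values of two decision sequences that lead to the same distribution is the "finite dependence" device used to estimate dynamic discrete choice models [1], [2]. Our contribution is to apply this cancellation to the losses, which turns the theorem into a monotonicity statement.

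Section 2 states the theorem. Section 3 specializes it to sensor management, and Section 4 gives an example with no terminal time. The proofs are in the Appendix, and none uses a result of [9].

## 2. SUFFICIENT CONDITION

An MDP $(\mathbb X,\mathbb U,p_u,R,T)$ has a finite or countable state space $\mathbb X$ and a finite decision set $\mathbb U$. Decision $u$ moves the state from $x$ to $y$ with probability $p_u(y\mid x)$. Decisions are made at times $0,\dots,T-1$, and the reward $R(X(T))$ is collected at time $T$. As is implicit in [9], we assume that every policy has a well-defined expected reward from every state and time. The formulas are written for finite expectations, and Appendix B covers infinite ones.

For a function $f$ on $\mathbb X$, write $P_uf(x)=\sum_y p_u(y\mid x)f(y)$. The optimal reward-to-go $V^t$ is given by

$$V^T=R,\qquad V_u^t=P_uV^{t+1},\qquad V^t=\max_u V_u^t. \tag{1}$$

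A decision $u$ is optimal at $(x,t)$ if $V_u^t(x)=V^t(x)$.

DEFINITION 1 A **strategy set** $\Phi$ assigns a set $\Phi(x,t)\subset\mathbb U$ to each state $x$ and time $0\le t\le T-1$. It is **terminally optimal** if, for every $x$, each decision in $\Phi(x,T-1)$ is optimal at $(x,T-1)$.

DEFINITION 2 The **loss** of decision $u$ at time $t$ is the nonnegative function

$$G_u^t=V^t-P_uV^{t+1}. \tag{2}$$

The **worst loss** of $\Phi$ at time $t$ is

$$L(t)=\sup\{G_u^t(x): x\in\mathbb X,\ u\in\Phi(x,t)\}\in[0,\infty], \tag{3}$$

where the supremum of the empty set is $0$.

DEFINITION 3 Decisions in $\Phi$ are **deferrable** if, for $0\le t\le T-2$ and all $x,y,u,v$,

$$u\in\Phi(x,t),\quad V_v^t(x)>V_u^t(x),\quad p_v(y\mid x)>0\quad\Longrightarrow\quad u\in\Phi(y,t+1). \tag{4}$$

DEFINITION 4 The transitions are **commutative** if $P_uP_v=P_vP_u$, as matrices, for all $u,v\in\mathbb U$.

THEOREM 1 *Let the MDP have commutative transitions, and let decisions in $\Phi$ be deferrable. Then*

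$$0\le L(0)\le L(1)\le\dots\le L(T-1). \tag{5}$$

*In particular, if $\Phi$ is also terminally optimal, then every decision in $\Phi(x,t)$ is optimal at $(x,t)$, for all $x$ and $0\le t\le T-1$.*

REMARK 1 The last sentence is Theorem 1 of [9]. Condition (4) is the original deferrability condition, not one of the stronger substitutes also considered there.

REMARK 2 Our proof uses each of the three conditions once, and no proof can omit any of them. Take $\mathbb X=\{0,1,2,\dots\}$, $R(x)=x$, and $T=2$. Each of the following strategy sets contains a suboptimal decision and violates just one condition.

- With the decisions "add 0" and "add 1," always add 0. Only terminal optimality fails.
- With the same decisions, add 0 at time 0 and add 1 at time 1. Only deferrability fails.
- With the decisions "add 1" and "double," take all optimal decisions, except that $\Phi(0,0)=\{\text{double}\}$. This choice yields 1 instead of 2. It is deferrable because doubling is optimal at $(1,1)$, so only commutativity fails.

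## 3. APPLICATIONS TO SENSOR MANAGEMENT PROBLEMS

The last term of (5) can be computed without dynamic programming, so Theorem 1 also gives guarantees for suboptimal rules.

Consider $n$ targets with information states $x_1,\dots,x_n$ in a countable set. Decision $i$ observes target $i$, whose state moves by a transition matrix $p$. The other states move independently by a transition matrix $q$. The reward is $R(x)=\sum_i r(x_i)$, with $r$ bounded. The gain from observing a target at the last stage is then the function

$$g=pr-qr. \tag{6}$$

COROLLARY 1 *In this model, suppose that $pq=qp$, that the sets $\Phi(x,t)$ are nonempty, and that decisions in $\Phi$ are deferrable. Suppose also that, for some $\eta\ge0$,*

$$g(x_i)\ge\max_j g(x_j)-\eta\qquad\text{for all } x \text{ and all } i\in\Phi(x,T-1). \tag{7}$$

*Then every policy that takes its decisions from $\Phi$ has expected reward within $T\eta$ of the optimum.*

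REMARK 3 For $\eta=0$, condition (7) is terminal optimality. The corresponding condition in [9, eq. (40)] has $r$ in place of $qr$. The two agree when unobserved targets do not move, but (6) is the form needed in general.

## 4. SENSOR MANAGEMENT EXAMPLE

The identity behind Theorem 1 can be used even when there is no terminal time from which to start an induction.

Consider an infinite horizon search of $n$ sites, with discount factor $0<\beta<1$ and countably many states. Searching site $i$ earns a bounded reward $r(x_i)$, moves $x_i$ by a transition matrix $p$, and leaves the other sites unchanged. Assume that sites deteriorate:

$$p(\xi\mid x_i)>0\quad\Longrightarrow\quad r(\xi)\le r(x_i). \tag{8}$$

Treasure hunting [3] is an instance. There $r(x_i)$ is proportional to the probability that site $i$ still holds a treasure, and searching cannot increase that probability. The following result is classical [3], [4], and we include it only to illustrate the method.

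PROPOSITION 1 *In this discounted problem, under (8), it is optimal always to search a site with the largest $r(x_i)$.*

## 5. CONCLUSION

With commutative transitions and deferrable decisions, the worst loss of a strategy set at any time is at most its worst loss at the last stage. The Washburn–Schneider theorem is the case in which that final loss is zero. The question raised in [9], of a criterion that covers index rules for general restless bandit problems, is not addressed by this argument.

## APPENDIX. PROOFS OF RESULTS

### A. Proof of Theorem 1

Let $t\le T-2$, $u\in\Phi(x,t)$, and $v\in\mathbb U$. Then

$$V_v^t(x)-V_u^t(x)=P_vG_u^{t+1}(x)-P_uG_v^{t+1}(x), \tag{9}$$

because, on substituting (2) on the right, the terms $P_vP_uV^{t+2}$ and $P_uP_vV^{t+2}$ cancel by commutativity.

If the left side is positive, then by deferrability $P_vG_u^{t+1}(x)$ averages $G_u^{t+1}(y)$ over states with $u\in\Phi(y,t+1)$, so it is at most $L(t+1)$. The subtracted term is nonnegative. Hence the left side is at most $L(t+1)$ for every $v$, which gives $L(t)\le L(t+1)$.

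Terminal optimality says that $L(T-1)=0$, and then every $L(t)$ is zero. ∎

### B. Unbounded Rewards

For bounded $R$, the proof above needs no supplement. This subsection records the routine justification for unbounded $R$, which the original proof also requires and leaves implicit.

Let $\pi$ be a policy that selects maximizers in (1). Apply Tonelli's theorem to the positive and negative parts of $R$, at least one of which has finite expectation under any given policy. It shows that $V^t(x)$ is the expected reward of $\pi$, and that $P_v(P_uV^{t+2})(x)$ is that of using $v$, then $u$, then $\pi$. It also allows the latter sum to be regrouped as $(P_vP_u)V^{t+2}(x)$. So when expected rewards are finite, all terms in (9) are finite and the cancellation is valid.

If expected rewards may be infinite, define the loss to be $0$ whenever $V^t(x)=V_u^t(x)$, and write the same estimate without subtraction. We may assume $L(t+1)<\infty$. For $u\in\Phi(x,t)$ and $V_v^t(x)>V_u^t(x)$, it reads

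$$V_v^t(x)\le P_vP_uV^{t+2}(x)+L(t+1)=P_uP_vV^{t+2}(x)+L(t+1)\le V_u^t(x)+L(t+1).$$

Again $L(t)\le L(t+1)$.

### C. Proof of Corollary 1

For $i\ne j$, both $P_iP_j$ and $P_jP_i$ act by $pq=qp$ on coordinates $i$ and $j$, and by $q^2$ on the others. So the transitions commute. Since

$$V_i^{T-1}(x)=g(x_i)+\sum_j (qr)(x_j),$$

condition (7) gives $L(T-1)\le\eta$. By Theorem 1, $L(t)\le\eta$ for all $t$.

Now let a policy start at $x$ and use decisions $U(t)\in\Phi(X(t),t)$. Taking expectations in (2) and telescoping, as in the performance difference lemma [5], gives

$$V^0(x)-E\{R(X(T))\}=\sum_{t=0}^{T-1}E\{G^t_{U(t)}(X(t))\}\le T\eta.$$

This is the stated bound. ∎

### D. Proof of Proposition 1

Write $r_u(x)=r(x_u)$. We use the standard fact for discounted problems with bounded rewards and finitely many decisions [3]: the value $V$ is bounded, it satisfies $V=\max_uV_u$ with $V_u=r_u+\beta P_uV$, and any policy that always attains this maximum is optimal.

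Call $u$ greedy at $x$ if it maximizes $r_u(x)$. Put $G_u=V-V_u$, and let $L<\infty$ be the supremum of $G_u(x)$ over all $x$ and all $u$ greedy at $x$. For $v\ne u$ we have $P_uP_v=P_vP_u$, $P_vr_u=r_u$, and $P_ur_v=r_v$. The cancellation in (9) therefore gives

$$V_v-V_u=\beta\,(P_vG_u-P_uG_v)-(1-\beta)(r_u-r_v). \tag{10}$$

If $u$ is greedy at $x$, then by (8) it remains greedy after site $v$ is searched. So the right side of (10) at $x$ is at most $\beta L$. Thus $L\le\beta L$, and $L=0$. ∎
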